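# A Simple Proof of the Error Exponent for Sampled Range Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract** – We consider splitting $n$ ordered items into $k$ ranges of prescribed sizes, using separators read off a random sample. Vasudevan and Vojnović identified the error exponent of this method by enumerating pairs of separators, applying Sanov's theorem, and minimizing a family of divergences. We give an elementary proof that needs none of these steps. Symmetry reduces each range to one order statistic, and Markov's inequality with one fixed multiplier bounds both tails of every range. The pre-factor improves from $kn^2$ to $5k$.

The original statement overlooks ties in the sample and, read literally at fixed $n$, is false. We prove it with a correction of order $1/n$ in the exponent and show that a correction of this order is necessary. For the samples that the original proof does account for, we obtain its bound with no correction.

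## 1. INTRODUCTION

A parallel computation over ordered data often starts by giving each machine a range of keys. If machine $i$ is to receive a fraction $p_i$ of the $n$ items, a cheap method is to draw $t$ items at random and cut the sorted sample in the proportions $p_1,\ldots,p_k$. The method errs if some range misses its target size by a relative amount greater than $\epsilon$.

The main theorem of Vasudevan and Vojnović [11, Theorem 3.1] concerns the probability $p_e$ of such an error. With $\pi=\min_i p_i$ and $D$ the Kullback-Leibler divergence $D(\pi\|\pi(1+\epsilon))$, it asserts that for $\epsilon<(1-p_1)/p_1$,

$$p_e\le kn^2e^{-tD}. \tag{1}$$

It also expands $D$ for small $\epsilon$ and asserts that $\frac1t\log p_e\to-D$. The exponent belongs to a single event, the overflow of the smallest range, yet the proof passes through up to $kn^2$ events with exponents of their own. This suggests the following question:

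> **(Q)** Can the calculation for that single event be made to cover all the others?

**Summary of our Results.** The answer is yes, and it gives the following.

• We prove the upper bound, the expansion and the tightness of the exponent for all target sizes and the whole range of $\epsilon$. The proof is self-contained and uses no large deviations theorem.

• We account for ties and rounding, at a cost of $O(1/n)$ in the exponent. For fixed target sizes and tolerance, we recover (1) as printed for all $t$ up to order $n\log n$. We recover it for every $t$ when the thresholds $p_i(1\pm\epsilon)$ are multiples of $1/n$.

• We show that these qualifications cannot be dropped. Inequality (1) can fail once $t\ge 7n\log n$, and the limit can fail unless $n\to\infty$.

**Outline of the Paper.** Section 2 credits earlier work. Section 3 gives the theorem and its complete proof, and compares both with the original. Section 4 concludes. The Appendix proves two propositions that are used only in the comparison.

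## 2. RELATED WORK

The closest work is [11], to which the problem and the exponent are due. Its error criterion comes from Chaudhuri et al. [2], who treat equal target sizes. Related bounds appear for sample sort in Blelloch et al. [1], for equal-mass binning in Kumar et al. [8, Lemma 4.3], and for online sorting in Fan and Kang [6, Lemma 4.7]. The bound of [8] already involves no population size, but it has a fixed tolerance and an unspecified constant. Vojnović et al. [12] develop weighted sampling for distributed data; we have not examined their proofs.

Our tools are classical. The law of the mass between two order statistics goes back to Wilks [13], and the symmetry of the gaps underlies Tukey's statistically equivalent blocks [10]. Scheffé and Tukey [9] carry such results over to discrete populations through uniform variables. The exponential form of Markov's inequality is that of Chernoff [3], and our lower bound is the usual one-term estimate from the method of types [4, Section 11.1]. We derive what we need of each.

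One could instead combine Wilks's law with the beta tail bounds of Dümbgen [5] or Henzi and Dümbgen [7]. This gives $2k$ different exponents, which must still be corrected for rounding and compared with $D$. Our simplification is that one multiplier yields $D$ directly in all $2k$ cases. This is inequality (7) below, which we have not seen used for this problem.

## 3. RANGE PARTITIONING

Let $x_1<\cdots<x_n$ be the data, and let $P=(p_1,\ldots,p_k)$, $k\ge2$, be positive heights that sum to one. Then $\pi=\min_ip_i\le1/2$. Draw $t$ items uniformly with replacement. For $0<i<k$, let $\hat s_i$ be the $r_i$-th smallest draw, counted with multiplicity, where

$$r_i=\lceil t(p_1+\cdots+p_i)\rceil .$$

As in [11], put $\hat s_0=x_1$ and $\hat s_k=x_n$. Bin $i$ is the range $(\hat s_{i-1},\hat s_i]$, and $q_i$ is the fraction of the data that it contains.

DEFINITION 3.1. *An error occurs if $|q_i-p_i|>\epsilon p_i$ for some $i$. Its probability is denoted by $p_e$.*

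Logarithms are natural. We write $D(a\|x)=a\log\frac ax+(1-a)\log\frac{1-a}{1-x}$ and

$$D=D(\pi\|\pi(1+\epsilon)),\qquad \gamma=\frac{\epsilon}{(1+\epsilon)(1-\pi-\pi\epsilon)}.$$

Since $\pi\le p_1$, the range of $\epsilon$ in the next theorem contains that of [11].

THEOREM 3.1. *Let $0<\epsilon<(1-\pi)/\pi$. For all $n$ and $t$,*

$$p_e\le 5k\,e^{-t(D-\gamma/n)}. \tag{2}$$

*If the thresholds $p_i(1\pm\epsilon)$ are multiples of $1/n$, then for all $t$,*

$$p_e\le 5k\,e^{-tD}. \tag{3}$$

*As $\epsilon\to0$,*

$$D=\frac{\epsilon^2\pi}{2(1-\pi)}+O(\epsilon^3). \tag{4}$$

*For any fixed $P$ and $\epsilon$, as $t$ and $n$ tend to infinity at arbitrary rates,*

$$\frac1t\log p_e\to-D. \tag{5}$$

PROOF. **Each bin is one order statistic.** Generate the sample from $t$ independent uniform points of $(0,1)$, a point $u$ selecting the item $x_{\lceil nu\rceil}$. Sort the points as $V_1<\cdots<V_t$, and put $V_0=0$, $V_{t+1}=1$, $r_0=0$ and $r_k=t+1$. The index of $\hat s_i$ in the data lies in $[nV_{r_i},nV_{r_i}+1]$, so

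$$|q_i-w_i|\le\frac1n,\qquad\text{where } w_i=V_{r_i}-V_{r_{i-1}}. \tag{6}$$

The sorted points have constant joint density. Hence the $t+1$ gaps $V_j-V_{j-1}$ are uniform on a simplex, and permuting them preserves their law. As $w_i$ is a sum of $m_i=r_i-r_{i-1}$ gaps, it is distributed as $V_{m_i}$. By the definition of $r_i$, we have $0\le m_i\le t$ and $|m_i-tp_i|\le1$, and also $m_i\ge tp_i$ for the two end bins.

**One multiplier bounds every tail.** Put

$$h=\frac{\epsilon}{1-\pi-\pi\epsilon},\qquad \mu=1+h,\qquad A=1+\pi h .$$

Then $1+\epsilon=\mu/A$ and $1-\pi(1+\epsilon)=(1-\pi)/A$, so $e^{-D}=\mu^\pi/A$. Substituting $\epsilon=\mu/A-1$ gives

$$\begin{aligned}
1+\pi(1+\epsilon)(\mu^{-1}-1)&=\frac1A=\mu^{-\pi}e^{-D},\\
1+\pi(1-\epsilon)(\mu-1)&=\frac{1+2\pi h+\pi(2\pi-1)h^2}{A}\le\frac{(1+h)^{2\pi}}{A}=\mu^{\pi}e^{-D}.
\end{aligned}$$

The inequality holds because the quadratic is the second-order Taylor polynomial of $(1+h)^{2\pi}$, whose third derivative is nonnegative as $2\pi\le1$.

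Now let $p\ge\pi$. For lower tails we assume $\epsilon\le1$, since otherwise they are empty. Bernoulli's inequality $1+sc\le(1+c)^s$, valid for $s\ge1$ and $c\ge-1$, gives with $s=p/\pi$

$$1+p(1\pm\epsilon)(\mu^{\mp1}-1)\le\left(\mu^{\mp\pi}e^{-D}\right)^{p/\pi}\le\mu^{\mp p}e^{-D}. \tag{7}$$

Let $B_x$ be the number of points in $[0,x]$. It is binomial, with $\mathrm E\,z^{B_x}=(1+x(z-1))^t$. For $0\le m\le t$, $x=p(1+\epsilon)$ and $y=p(1-\epsilon)$,

$$\Pr(V_m\ge x)=\Pr(B_x\le m-1)\overset{(a)}{\le}\mu^{m-1}\,\mathrm E\,\mu^{-B_x}\overset{(b)}{\le}\mu^{m-1-tp}e^{-tD}, \tag{8}$$

$$\Pr(V_m\le y)=\Pr(B_y\ge m)\overset{(a)}{\le}\mu^{-m}\,\mathrm E\,\mu^{B_y}\overset{(b)}{\le}\mu^{tp-m}e^{-tD}. \tag{9}$$

Here (a) is Markov's inequality and (b) is (7). If $x\ge1$, the probability in (8) is zero and the final bound is trivial.

Take $m=m_i$ and $p=p_i$. The power of $\mu$ on the right of (8) is at most 1, and for an end bin so is that in (9). An inner bin exists only if $\pi\le1/3$, and then the power in (9) is at most $\mu\le4$, as $\epsilon\le1$. Adding up,

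$$\Pr\left(|w_i-p_i|\ge\epsilon p_i\text{ for some }i\right)\le5k\,e^{-tD}. \tag{10}$$

If the thresholds are multiples of $1/n$, an erroneous $q_i$ passes its threshold by at least $1/n$. Then (6) and (10) give (3).

In general, (6) shows that an error implies the event in (10) with tolerance $\max\{0,\epsilon-1/(n\pi)\}$, and (10) is trivial at tolerance zero. As a function of $\epsilon$, $D$ is convex with derivative $\pi\gamma$. The change of tolerance therefore lowers it by at most $\gamma/n$, which gives (2). Integrating $\pi\gamma=\pi\epsilon/(1-\pi)+O(\epsilon^2)$ gives (4).

**One binomial term gives tightness.** Choose $i$ with $p_i=\pi$, and put $a=(m_i-1)/t$ and $x=\pi(1+\epsilon)+1/n$. Both lie in $(0,1)$ for large $t$ and $n$. By (6),

$$p_e\ge\Pr(w_i>x)\ge\Pr(B_x=ta)=e^{-tD(a\|x)}\Pr(B_a=ta)\ge\frac{e^{-tD(a\|x)}}{t+1}. \tag{11}$$

The last step holds because $ta$ is the most likely of the $t+1$ values of $B_a$. Since $a\to\pi$ and $x\to\pi(1+\epsilon)$, (2) and (11) give (5). □

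Rearranging (2) and (3) yields the original inequality and a sufficient sample size.

COROLLARY 3.1. *Let $n\ge3$. Inequality (1) holds whenever $t\le(n/\gamma)\log(n^2/5)$. It holds for every $t$ if the thresholds are multiples of $1/n$.*

For example, $\epsilon\le1/2$ implies $\gamma\le4/3$, so every $t\le n$ is covered once $n\ge5$.

COROLLARY 3.2. *Let $0<\delta<1$ and $n>\gamma/D$. Then $p_e\le\delta$ provided that*

$$t\ge\frac{1}{D-\gamma/n}\left(\log\frac1\delta+\log5k\right).$$

REMARK 3.1. *For fixed $P$, as $\epsilon\to0$ and $n\epsilon\to\infty$, the leading factor is asymptotic to $2(1-\pi)/(\pi\epsilon^2)$. Thus the term $2\log n$ in [11, Corollary 3.1] can be replaced by $\log5$.*

REMARK 3.2. *For samples from a continuous distribution, with $q_i$ the mass of bin $i$, we may take $q_i=w_i$. The same proof then gives (3) with no condition on the thresholds, and (5) as $t\to\infty$. For fixed large $n$, (2) and (11) place every limit point of $\frac1t\log p_e$ within $O(1/n)$ of $-D$.*

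### 3.1 Comparison with the Original Approach

Table 1 lists the steps of the two proofs. The multiplier $\mu$ is the odds ratio of $\pi(1+\epsilon)$ to $\pi$, which is the best choice for the overflow of the smallest bin. By (7) it is good enough for every other tail, so no other divergence appears in the upper bound.

**Table 1: Steps of the two proofs.**

| Task | Proof in [11] | Present proof |
|---|---|---|
| Bins depend on the sample | sum over up to $n^2$ separator pairs per bin | symmetry of the gaps |
| Tail bound | Sanov's theorem | Markov's inequality |
| Common exponent | minimization over height, bin and sign, the last two without proof | inequality (7) |
| Tightness | appeal to Sanov's theorem | one binomial term |
| Ties and rounding of ranks | not treated | (6) and the bounds on $m_i$ |

We next explain why the statements differ. Step (c) of the proof in [11] takes bin $i$ to contain exactly $tp_i$ draws. Let $C$ be the event that this holds for every $i$. It fails if some $tp_i$ is not an integer, and it can fail if a separator is drawn more than once. What that argument bounds is the probability of an error together with $C$. Our method gives that bound as well, without restriction on $n$, $t$ or the thresholds.

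PROPOSITION 3.1. *For $0<\epsilon<(1-\pi)/\pi$ and all $n\ge2$ and $t$,*

$$\Pr(\text{error and }C)\le2kn\,e^{-tD}\le kn^2e^{-tD}.$$

The samples outside $C$ cannot be ignored, as the following example shows.

PROPOSITION 3.2. *Let $P=(\frac12,\frac12)$, $\epsilon=\frac12$ and $n\in\{6,10,14,\ldots\}$. For every even $t\ge2$,*

$$p_e\ge\frac{(1+1/n)^{t/2}}{6(t+1)}\,e^{-tD}.$$

For each such $n$, both (1) and the limit $\frac1t\log p_e\to-D$ therefore fail as $t\to\infty$. For large $n$, (1) already fails at every even $t\ge7n\log n$. Hence the correction $\gamma/n$ in (2) and the range of $t$ in Corollary 3.1 have the best possible order in $n$, and the condition $n\to\infty$ in (5) is needed.

## 4. CONCLUSION

The error exponent of sampled range partitioning follows from the symmetry of uniform gaps, Markov's inequality with a single multiplier, and one binomial probability. The same argument removes the size of the data set from the pre-factor and supplies the correction for ties that the original statement lacks.

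## APPENDIX

### Proof of Proposition 3.1

We may assume that every $tp_i$ is an integer, since otherwise $C$ is empty. Fix $i$, and put $b=tp_i$ and $c=t(p_1+\cdots+p_{i-1})$, so that $1\le b\le t-1$. The points of $(0,1)$ that select items of bin $i$ form an interval of length $q_i$. On $C$, the sample points in this interval are exactly $V_{c+1},\ldots,V_{c+b}$. Therefore

$$V_{c+b}-V_{c+1}\le q_i\le V_{c+b+1}-V_c .$$

The outer terms are distributed, unconditionally, as $V_{b-1}$ and $V_{b+1}$. By (8), the probability that $C$ holds and bin $i$ is too large is at most $e^{-tD}$. By (9), the probability that $C$ holds and bin $i$ is too small is at most $\mu e^{-tD}$.

On $C$ we have $q_i\ge1/n$, so the second event is empty unless $1-\epsilon>1/n$. In that case $\pi\le1/2$ gives $h\le2\epsilon/(1-\epsilon)$, and hence $1+\mu\le2/(1-\epsilon)<2n$. Summing over the bins proves the claim. □

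### Proof of Proposition 3.2

Here $e^{-D}=\sqrt{3/4}$. The largest $(n+2)/4$ items form a fraction $z=\frac14+\frac1{2n}$ of the data. If they receive exactly $t/2+1$ draws, then $\hat s_1$ is one of them. This gives $q_2\le z-\frac1n<\frac14$, which is an error.

Since $\binom t{t/2+1}\ge\frac12\binom t{t/2}\ge\frac{2^t}{2(t+1)}$ and $z/(1-z)\ge\frac13$,

$$p_e\ge\binom t{t/2+1}z^{t/2+1}(1-z)^{t/2-1}\ge\frac{(4z(1-z))^{t/2}}{6(t+1)}.$$

Finally, $4z(1-z)=\frac34+\frac1n-\frac1{n^2}\ge\frac34\left(1+\frac1n\right)$ for $n\ge4$. □
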